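\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Slow anti-Hebbian plasticity can make the attractor capacity of recurrent networks quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sigmoidal recurrent networks whose weights follow a decaying pairwise learning rule, and ask how much information their attractor landscapes can hold. Capacity is the logarithm of the number of attractors that remain separated under persistent disturbances. Parameters are polynomially bounded in the number $n$ of neurons, disturbances are polynomially small, and couplings may be directed and heterogeneous. We prove that, for large $n$, the greatest capacity of a purely anti-Hebbian network is $n\min\{n,T\}$ bits up to polylogarithmic factors, where $T$ bounds the ratio of synaptic to neuronal time constants. With slow enough synapses, some networks have $2^{\Omega(n^2)}$ attractors. In the same setting, equilibria and static networks provide at most $2^{O(n\log n)}$, and a purely Hebbian network has exactly one. The lower bound comes from a designed network that learns an arbitrary binary array in one presentation and retains it forever, using the two-neuron pitchfork to refresh its decaying synapses. The upper bound holds for every wiring and depends only polylogarithmically on the anti-Hebbian strength.
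\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} synapses keep changing while a network operates, they belong to its state. A network of $n$ neurons then has up to $n+n^2$ dynamical variables. It is not clear that the additional variables enlarge its long-term repertoire. Each weight decays, it can be written only through the two neurons that it joins, and it can be read only through a sum with many other weights. The question of this paper is how much of this larger state space can be turned into attractors, and how the answer depends on the sign, strength and speed of plasticity.

Attractors are the standard model of memory in networks with static weights \cite{hopfield}. Recent constructions give exponentially many stable patterns \cite{kafraj} and $\exp(\Omega(n/\log^2n))$ limit cycles that tolerate extensive random errors \cite{kumar}. At polynomial precision, however, $n$ state variables cannot distinguish more than $2^{O(n\log n)}$ attractors. A quadratic amount of information can be built into the weights \cite{gardner}, but it then specifies the network, rather than selecting an attractor of a given network.

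For ongoing pairwise plasticity, rigorous work has mostly sought conditions for convergence, through energy functions \cite{dong} or contraction \cite{kozachkov,centorrino}. Gong, Chen and Ching \cite{gong} showed that strong anti-Hebbian learning makes a pair of neurons undergo a pitchfork bifurcation. In simulations of larger networks they found further equilibria, which they related to storage capacity. Clark and Abbott \cite{clark} computed, for a related random network with odd activation, a number of stable fixed points that is exponential in $n$. They also remarked that the plastic part of the weight matrix should have an effective rank limited by the synaptic time constant. To our knowledge, the greatest number of robust attractors has not been determined for these models, even on a logarithmic scale.

We determine it, up to polylogarithmic factors in the exponent, for the anti-Hebbian networks of \cite{gong} with polynomially bounded parameters and polynomially small disturbances. If $T$ bounds the ratio of synaptic to neuronal time constants, the answer is $n\min\{n,T\}$ bits. Equilibria account for only $O(n\log n)$ bits, so counting them can miss nearly the whole landscape. The network that attains the bound is directed, and it combines slow storage synapses with fast control synapses. It holds a constant number of bits per synapse, which are written by the pairwise rule itself.

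Several of the underlying ideas have precedents. The use of $n^2$ changing weights as a short-term store appears in \cite{schmidhuber,ba}. Maintenance of decaying synaptic traces by reactivation is the basis of synaptic theories of working memory \cite{mongillo,fiebig}, in which the number of items was estimated to scale with a ratio of time constants \cite{mi}. Our architecture follows dynamic random-access memory \cite{dennard}, with a ring oscillator and differential sense amplifiers. Selecting one of two symmetric states by a weak bias is also the principle of the parametron \cite{goto}. The upper bound is in the spirit of determining nodes \cite{foias}. Its main step is that, without excitation, each neuron needs only logarithmically many samples per unit time, even under polynomially strong inhibition.

Section II gives the model and defines capacity. Section III states the capacity law and gives the upper bounds. Section IV constructs the network for the lower bound, and Section V discusses limitations. Three proofs are placed in the Appendix.

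\section{Mathematical model and capacity measure}
\subsection{Recurrent networks with pairwise learning}
Let $E$ be a set of $m$ ordered pairs of neurons, where $(i,j)\in E$ is a synapse from $j$ to $i$. The model of \cite{gong}, with inputs $u$, is
\begin{equation}\label{model}
\begin{aligned}
\dot x_i&=-a_ix_i+\sum_{j:(i,j)\in E}w_{ij}\phi(x_j)+u_i,\\
\dot w_{ij}&=-b_{ij}w_{ij}+c_{ij}\phi(x_i)\phi(x_j)+u_{ij},
\end{aligned}
\end{equation}
where $\phi(z)=1/(1+e^{-z})$. The network is \emph{Hebbian} if all $c_{ij}>0$ and \emph{anti-Hebbian} if all $c_{ij}<0$. We write $X=(x,w)$ and $\phi_i=\phi(x_i)$, and we use the maximum norm.

For $3\le n\le M$ and $1\le T\le M$, let $\mathcal N(n,T,M)$ be the class of networks with at most $n$ neurons and
\begin{equation}\label{class}
\frac1M\le a_i\le1,\quad \frac1T\le b_{ij}\le M,\quad 0<|c_{ij}|\le M.
\end{equation}
The condition $a_i\le1$ fixes the unit of time. Thus $T$ bounds the synaptic time constants, and $M$ plays the role of precision. The \emph{Hebbian load} of a network is
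\[
h=\max_i\sum_j\frac{\max\{c_{ij},0\}}{b_{ij}},
\]
which is zero in the anti-Hebbian case.

\subsection{Memories and capacity}
A \emph{disturbance} is a measurable input with $|u(t)|\le1/M$. It acts on all neurons and synapses and may be chosen adversarially. A \emph{memory} is a nonempty bounded set of states that is forward invariant under every disturbance. The \emph{capacity} of a network is $\log_2$ of the largest number of pairwise disjoint memories. This is the number of bits that the network can keep forever without error. Lemma \ref{separation} shows that each memory contains its own attractor of the undisturbed system.

Let $\mathcal A$ be the union of all solutions with $u=0$ that are bounded on $\mathbb R$. Along such a solution,
\begin{equation}\label{history}
w_{ij}(t)=c_{ij}\int_{-\infty}^te^{-b_{ij}(t-s)}\phi_i(s)\phi_j(s)\,ds .
\end{equation}
Hence, on $\mathcal A$, the weight $w_{ij}$ has the sign of $c_{ij}$, and
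\begin{equation}\label{box}
|w_{ij}|\le |c_{ij}|/b_{ij}\le M^2,\qquad |x_i|\le M^4 .
\end{equation}

\section{Main results}
\subsection{The capacity law}
Let $\mathcal C(n,T,M)$ be the largest capacity of an anti-Hebbian network in $\mathcal N(n,T,M)$.

\begin{theorem}\label{law}
There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $T\ge1$ and $M\ge\max\{T,n^{17}\}$,
\begin{align}
\mathcal C(n,T,M)&\ge C^{-1}n\min\Big\{n,\;1+\frac{T}{\ln\ln n}\Big\},\label{lower}\\
\mathcal C(n,T,M)&\le Cn\min\{n\ln M,\;T\ln^4M\}.\label{upper}
\end{align}
\end{theorem}

When $M$ is polynomial in $n$, both sides equal $n\min\{n,T\}$ up to polylogarithmic factors. For $T\ge n\ln\ln n$, the lower bound gives $2^{\Omega(n^2)}$ attractors. Inequality \eqref{upper} follows from Lemma \ref{baseline} and Theorem \ref{entropy} below. Inequality \eqref{lower} is proved in Section IV.

\subsection{Equilibria, static weights and Hebbian networks}
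By an attractor we mean a compact invariant set that is the $\omega$-limit set of one of its neighborhoods.

\begin{lemma}\label{separation}
For a network in $\mathcal N(n,T,M)$, every memory $\Omega$ contains an attractor $A_\Omega\subset\mathcal A$ together with its open $M^{-5}$-neighborhood. Every equilibrium in $\Omega$ lies in $A_\Omega$.
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the undisturbed flow, and put $A_\Omega=\bigcap_{t\ge0}\overline{\Phi_t(\Omega)}$. This is the $\omega$-limit set of the bounded forward invariant set $\Omega$. It is therefore nonempty, compact and invariant, and it contains the equilibria in $\Omega$.

Fix $Y\in A_\Omega$. There are undisturbed solutions $X(t)\in\Omega$, $0\le t\le1$, with $|w_{ij}|\le M^2+1/2$ and with $X(1)$ arbitrarily close to $Y$. In the region $|w_{ij}|\le M^2+1$, the vector field has Lipschitz constant at most $M^3$. For $|z|\le M^{-5}$, the curve $X(t)+tz$ thus solves \eqref{model} with $|u|\le(1+M^3)M^{-5}\le1/M$. It follows that $X(1)+z\in\Omega$. Hence $\Omega$ contains the open ball of radius $M^{-5}$ about $Y$.
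\end{proof}

Attractors of disjoint memories are consequently at distance at least $2M^{-5}$. The next lemma collects some elementary bounds for comparison. Its first three parts express the familiar fact that noise limits memory (compare \cite{braverman}). The last part uses the logarithmic metric of \cite{thompson}.

\begin{lemma}\label{baseline}
Consider a network in $\mathcal N(n,T,M)$.
\begin{enumerate}
\item Its capacity is at most $10(n+m)\log_2M$.
\item In a family of disjoint memories, at most $M^{12n}$ contain an equilibrium.
\item If the weights are frozen at values with $|w_{ij}|\le M^2$, the remaining system has at most $M^{10n}$ disjoint memories.
\item If the network is Hebbian, then $\mathcal A$ is a single point and the capacity is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
The box \eqref{box} is covered by at most $M^{10(n+m)}$ cubes of side $M^{-5}$, and no cube meets the attractors of two disjoint memories. This proves 1). The same argument, including that of Lemma \ref{separation}, applied to $x$ alone proves 3). At an equilibrium, $w_{ij}=(c_{ij}/b_{ij})\phi_i\phi_j$ is an $M^2$-Lipschitz function of $x$. Covering the range of $x$ by cubes of side $M^{-7}$ gives 2).

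For 4), take two solutions $X,\tilde X$ in $\mathcal A$. By \eqref{history} and variation of constants, $x_i(t)$ is an integral of products of three firing rates against a nonnegative kernel. A neuron without incoming synapses has $x_i=\tilde x_i=0$. For all other neurons $x_i,\tilde x_i>0$, and their ratio lies in $[1/8,8]$ because all rates lie in $[1/2,1]$. Let $D$ be the supremum of $|\ln(x_i/\tilde x_i)|$ over these neurons and all times. For $z>0$ we have
\[
\frac{d\ln\phi(z)}{d\ln z}=\frac{z}{1+e^z}\le0.3 .
\]
Thus $D\le0.9D$, so $D=0$. The bounded solution is unique, and hence constant.
\end{proof}

\subsection{The limit set by the synaptic time constant}
By \eqref{history}, the weights depend essentially on the last $T\ln M$ units of neural activity. This does not yet bound the capacity by $nT$ times logarithms, since strong synapses can move a neuron at a speed polynomial in $M$. However, inhibition moves a neuron quickly in one direction only. Its recovery is limited by the leak and by the Hebbian load. This leads to the following bound, which allows synapses of both signs.

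\begin{theorem}\label{entropy}
There is an absolute constant $C$ such that, for every network in $\mathcal N(n,T,M)$ with Hebbian load $h$, the set $\mathcal A$ can be covered by at most $2^{Cn(1+h)T\ln^4M}$ sets of diameter at most $M^{-5}$. Consequently, the capacity is at most $Cn(1+h)T\ln^4M$.
\end{theorem}
\begin{proof}
We sample each neuron at times adapted to its own input, and show that the rounded samples determine the present state to the required accuracy. Appendix \ref{proofentropy} gives the argument. The bound on capacity then follows from Lemma \ref{separation}.
\end{proof}

\section{Implementation in large networks}
We now show that the synapses can be used to nearly the extent that Theorem \ref{entropy} permits.

\begin{theorem}\label{storage}
There are positive constants $c_1,k_0,n_0$ with the following property. Let $n\ge n_0$, $M\ge\max\{T,n^{17}\}$ and $\ell=\lfloor n/4\rfloor$, and let $k$ be odd with
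\[
k_0\le k\le c_1\min\{n,\;T/\ln\ln n\}.
\]
Then there is an anti-Hebbian network in $\mathcal N(n,T,M)$, with at most $5k\ell$ synapses, that has a memory $\Omega_\xi$ for each $\xi\in\{\pm1\}^{\ell\times k}$, and the following statements hold.
\begin{enumerate}
\item $\Omega_\xi$ and $\Omega_{\xi'}$ are disjoint unless $\xi'=\pm\xi$, so the capacity is at least $k\ell-1$. No $\Omega_\xi$ contains an equilibrium.
\item In $\Omega_\xi$, under any disturbance, $\ell$ pairs of neurons replay the columns of $\xi$ in cyclic order. The overall sign is reversed on each pass.
\item The network is moved from any state of any $\Omega_{\xi'}$ into $\Omega_\xi$ by presenting the columns of $\xi$ once to these neurons, as inputs of size at most $1$ timed with the replay.
\end{enumerate}
\end{theorem}

Each bit is the sign of the difference between two slow synapses that run from an address neuron to a mutually inhibiting pair. When the address neuron fires, the less inhibited member of the pair wins. The learning rule then strengthens the inhibition of the winner. This reverses the difference and restores its size.

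We use the variables $p=-x$ and $v=-w$, and write $\sigma(p)=1/(1+e^p)$ and $\sigma_i=\sigma(p_i)$. Put
\[
L=4\ln n,\qquad K=e^L=n^4,\qquad \tau=6\ln L .
\]
All constants are fixed before $n$ is taken large. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $k$, in time and in the disturbance.

\subsection{Fast synapses}
A \emph{fast synapse of strength} $K_{ij}\le n^4$ has $b_{ij}=n^{13}$ and $c_{ij}=-n^{13}K_{ij}$. It is initialized at $v_{ij}=K_{ij}\sigma_i\sigma_j$. The other synapses are called \emph{slow}. They will start at zero and have $|c_{ij}|\le1$ and $b_{ij}\ge n^{-2}$. Initially $|p_i|\le L$, and the inputs to neurons, including disturbances, will have size at most $2$.

Under these conditions $|v_{ij}|\le2n^4$ at all times. Hence $|a_ip_i|\le3n^5$ and $|\dot p_i|\le6n^5$. The derivative of $K_{ij}\sigma_i\sigma_j$ is then at most $3n^9$ in absolute value, so each fast synapse satisfies $|v_{ij}-K_{ij}\sigma_i\sigma_j|\le4n^{-4}$ at all times. For large $n$, every disturbed solution therefore obeys
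\begin{equation}\label{reduced}
\dot p_i=-a_ip_i+\sigma_i\sum_{\rm fast}K_{ij}\sigma_j^2+\sum_{\rm slow}v_{ij}\sigma_j+U_i+e_i,
\end{equation}
where $U_i$ is the teaching input, if any, and $|e_i(t)|\le n^{-2}$.

\subsection{The pitchfork pair as a latch}
A \emph{latch} consists of two neurons with decay rate $1$, joined in both directions by fast synapses of strength $K_0=2(1+e^2)^3$. This is the bidirectional motif of \cite{gong}, beyond its pitchfork value of about $123.72$. With a common reset drive $\rho(t)$ and further inputs $f_\pm(t)$, it satisfies
\begin{equation}\label{latch}
\dot p_\pm=-p_\pm+\sigma_\pm\big(K_0\sigma_\mp^2+\rho\big)+f_\pm .
\end{equation}
Let $P=18K_0+1$. For $\kappa>0$, let $Q_\pm$ be the set of points of $[-1,P]^2$ with
\[
\min\{p_+,p_-\}\le2+\kappa,\qquad \pm(p_+-p_-)\ge\kappa .
\]

\begin{lemma}\label{latchlemma}
There are constants $\kappa,\mu,\chi\in(0,1)$ such that the following statements hold whenever $0\le\rho\le17K_0$, $|f_\pm|\le\mu$, and the solution starts in $[-1,P]^2$.
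\begin{enumerate}
\item The solution stays in $[-1,P]^2$. While $\rho\le\mu$, the set $Q_+$ is forward invariant. On $Q_+$ we have $\sigma_--\sigma_+\ge\chi$.
\item For each $\zeta>0$ there is $t_\zeta$ with the following property. Suppose $f_+-f_-\ge\zeta$ on an interval, $\rho\ge K_0$ during its first $t_\zeta$ units of time, and $\rho\le\mu$ during its last $t_\zeta$ units. Then the final state lies in $Q_+$.
\end{enumerate}
The same holds with $+$ and $-$ exchanged.
\end{lemma}
\begin{proof}
See Appendix \ref{prooflatch}.
\end{proof}

\subsection{An autonomous clock}
We call a neuron \emph{on} if its rate is at least $1/4$, and \emph{off} if its rate is at most $n^{-2}$. Time will be divided into consecutive intervals called \emph{ticks}. A \emph{slot} consists of $W$ ticks, numbered $0,\dots,W-1$. A \emph{cycle} consists of $k$ slots, numbered $1,\dots,k$.

\begin{lemma}\label{clocklemma}
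Let $n$ be large, and let $W\ge15$ and $k\ge3$ be odd. There is a network of $kW$ ring neurons, $k$ address neurons and $k$ reset neurons, with decay rates in $\{1/\tau,1\}$ and $kW+4k$ fast synapses, and there are initial values in $[0,L]$, with the following property. For every solution of \eqref{reduced} with these initial values and $U=0$, time is divided into ticks of duration between $\tau/3$ and $2\tau$ such that, in each cycle,
\begin{enumerate}
\item address neuron $j$ is on during ticks $4,\dots,W-5$ of slot $j$, and off outside slot $j$;
\item reset neuron $j$ is on during tick $4$ of slot $j$, and off outside ticks $0,\dots,8$ of slot $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
A single front travels around an inhibitory ring of odd length, and each of the other neurons detects a range of its positions. See Appendix \ref{proofclock}.
\end{proof}

\subsection{Storage and refresh}
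\begin{proof}[Proof of Theorem \ref{storage}]
Take $\mu$ and $\chi$ from Lemma \ref{latchlemma}, and set
\[
V=\frac\mu8,\quad\theta=\frac{\chi}{360},\quad\Theta=\frac92\ln\frac4\theta,\quad\theta'=\frac{\theta e^{-2\Theta}}2 .
\]
Fix an odd $W\ge200/\theta'$, and let $k_0=2\Theta$ and $c_1=1/(12W)$. Note that $k_0\ge3$.

\emph{Step 1: the network.} Take the clock and $\ell$ latches. Each reset neuron projects to every latch neuron through a fast synapse of strength $16K_0$. Each address neuron projects to every latch neuron through a slow synapse with decay rate $b$ and learning rate $-\gamma$, where
\[
b=\frac{\Theta}{kW\tau},\qquad\gamma=\frac V{W\tau}.
\]
Nothing projects back to the clock. There are $2\ell+k(W+2)\le n$ neurons and, for large $n$, $4k\ell+2\ell+k(W+4)\le5k\ell$ synapses. Since $\tau\le12\ln\ln n$, we have $b\ge1/T$, and also $n^{-2}\le b\le1$. Thus \eqref{class} and the conditions for \eqref{reduced} hold.

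To \emph{teach} $\xi$ in a cycle means to apply $U=\pm4V\xi_{ij}$ to the neuron $\pm$ of latch $i$ throughout slot $j$. Start the clock as in Lemma \ref{clocklemma}, and start the latch neurons and slow weights at zero. A \emph{run} is a solution from this state, under any disturbance, in which the first cycle is taught and each later cycle is either taught or free of teaching input. All runs lie in one bounded set.

Fix a run, a latch $i$ and an address $j$. Let $y$ be the rate of address neuron $j$, let $v_\pm$ be its weights onto the latch, and let $d_{ij}=v_+-v_-$. Up to disturbances of size at most $2/M$,
\begin{equation}\label{cell}
\begin{aligned}
\dot v_\pm&=-bv_\pm+\gamma y\sigma_\pm,\\
\dot d_{ij}&=-bd_{ij}-\gamma y(\sigma_--\sigma_+).
\end{aligned}
\end{equation}
We will use four consequences of Lemma \ref{clocklemma}.
\begin{itemize}
\item Over any part of one slot, the decay factor is at least $e^{-2\Theta/k}>1/3$.
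\item Over the wait between successive occurrences of slot $j$, the decay factor lies between $e^{-2\Theta}$ and $e^{-2\Theta/9}=\theta/4$.
\item During this wait $y\le n^{-2}$, so the learning term contributes $o(1)$. The disturbances contribute $o(1)$ over a whole cycle.
\item During ticks $0,\dots,9$ of slot $j$, the learning term contributes at most $20\gamma\tau\le\theta'V/10$ in absolute value.
\end{itemize}

\emph{Step 2: the slow weights stay small.} Suppose $|v_\pm|\le\theta V$ at the start of slot $j$, as is true in the first cycle. The slot adds at most $2V+o(1)$. Hence $|v_\pm|\le3V$ until the next start of slot $j$, when $|v_\pm|\le3\theta V/4+o(1)\le\theta V$. By induction, these bounds hold in every cycle.

At most one address neuron and one reset neuron fail to be off at any time. Each latch therefore satisfies \eqref{latch} with $0\le\rho\le17K_0$ and $|f_\pm|\le7V+o(1)\le\mu$. In each slot, $\rho\ge K_0$ during tick $4$, and $\rho=o(1)$ during ticks $9,\dots,W-1$. During slot $j$,
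\begin{equation}\label{bias}
f_+-f_-=y\,d_{ij}+o(1),
\end{equation}
with the additional term $8V\xi_{ij}$ if the cycle is taught.

\emph{Step 3: reading.} Suppose the cycle is not taught, and $d_{ij}\ge\theta'V$ at the start of slot $j$. During ticks $0,\dots,9$,
\[
d_{ij}\ge\theta'V/3-\theta'V/10-o(1)\ge\theta'V/5 .
\]
By \eqref{bias}, $f_+-f_-\ge\zeta:=\theta'V/25$ during ticks $4,\dots,9$. For large $n$ we have $\tau/3\ge t_\zeta$. Lemma \ref{latchlemma} then shows that the latch lies in $Q_+$ from the start of tick $10$ to the end of the slot.

In a taught cycle with $\xi_{ij}=1$, we have $f_+-f_-\ge8V-6V-o(1)\ge\zeta$, whatever the value of $d_{ij}$. The same conclusion follows. Both statements also hold with the signs exchanged.

\emph{Step 4: rewriting.} Suppose the latch lies in $Q_+$ from tick $10$ to the end of slot $j$. The learning term for $d_{ij}$ in \eqref{cell} is negative throughout this time. It is at most $-\gamma\chi/4$ during ticks $10,\dots,W-5$, which last at least $W\tau/6$ in total. At the end of the slot, therefore,
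\[
d_{ij}\le2\theta V+\frac{\theta'V}{10}-\frac{\chi V}{72}+o(1)\le-\theta V .
\]
Throughout the following wait,
\[
d_{ij}\le-\theta Ve^{-2\Theta}+o(1)\le-\theta'V .
\]
This is the hypothesis of Step 3 with the opposite sign. The case of $Q_-$ is symmetric.

By induction, in the $g$th untaught cycle after $\xi$ was last taught, latch $i$ takes the sign $(-1)^g\xi_{ij}$ in slot $j$. Within that cycle, $d_{ij}$ has this sign before slot $j$ and the opposite sign after it.

\emph{Step 5: the memories.} Let $\Omega_\xi$ consist of all states reached by a run after a complete cycle taught with $\xi$ and before any further teaching. Continuing a run under any disturbance gives another run, so $\Omega_\xi$ is a memory. Statement 2) was proved in Step 4. For statement 3), wait until the next cycle and teach $\xi$. The clock never stops, so $\Omega_\xi$ contains no equilibrium.

Finally, suppose a state lies in both $\Omega_\xi$ and $\Omega_{\xi'}$. Continue the two corresponding runs with zero input. They coincide from then on, up to a time shift. When address neuron $1$ is on, both runs are in slot $1$. The signs of $d_{ij}$ at that moment show that $\xi$ and $\xi'$ agree on columns $2,\dots,k$, up to one overall sign. When address neuron $k$ is on, we obtain the same conclusion for columns $1,\dots,k-1$. Since $k\ge3$, these sets of columns overlap, and $\xi'=\pm\xi$.
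\end{proof}

\begin{proof}[Proof of \eqref{lower}]
If $c_1\min\{n,T/\ln\ln n\}\ge k_0+2$, apply Theorem \ref{storage} with the largest admissible $k$. Otherwise, for large $n$, the ratio $T/\ln\ln n$ is bounded by an absolute constant. In this case take $\lfloor n/2\rfloor$ uncoupled latches, and start each one in $Q_+$ or $Q_-$. By \eqref{reduced} and Lemma \ref{latchlemma} with $\rho=0$, each latch remains in its set under every disturbance. The reachable sets form $2^{\lfloor n/2\rfloor}$ disjoint memories.
\end{proof}

\section{Conclusions}
At polynomial precision, the sign, strength and speed of a pairwise rule affect the greatest attainable capacity in different ways. A purely Hebbian network has one attractor. Anti-Hebbian plasticity beyond the pitchfork gives a constant number of bits per neuron, and greater strength alone improves this by at most polylogarithmic factors. Slower decay raises the capacity nearly in proportion to the synaptic time constant, until a constant number of bits is stored in each of order $n^2$ synapses. This gain comes from attractors that are not equilibria.

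The lower bound concerns a designed network and makes no claim about typical ones. It uses nonreciprocal connections and control synapses that are faster than the neurons. Its constants are large, its tolerance to disturbances is only inverse polynomial, and we have not shown that its attractors are single periodic orbits. It remains open whether quadratic capacity is possible with symmetric couplings or with one common synaptic time constant, and whether mixed networks can attain the factor $1+h$ in Theorem \ref{entropy}.

\appendices
\section{Proof of Theorem \ref{entropy}}\label{proofentropy}
\emph{Coordinates.} Let $\Psi(z)=\operatorname{sgn}(z)\ln(1+|z|)$, $\eta=M^{-3}/7$ and $G=1+\ln(1/\eta)$. Then
\begin{equation}\label{loglip}
0\le\frac{d\ln(\phi(z)+\eta)}{d\Psi(z)}=(1+|z|)\frac{\phi(1-\phi)}{\phi+\eta}\le G .
\end{equation}
Indeed, the expression is at most $(1+z)e^{-z}$ for $z\ge0$, and at most $(1+|z|)\min\{1,e^{-|z|}/\eta\}$ for $z<0$. Set
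\begin{gather*}
\beta=\frac1{112G},\quad\delta=\beta M^{-11},\quad J=\lceil\log_2(1/\delta)\rceil,\\
H_1=1+T\ln(M^3/\delta),\quad H=(J+1)H_1 .
\end{gather*}
Thus $1/\beta=O(\ln M)$ and $H=O(T\ln^2M)$.

For a solution in $\mathcal A$, put $q_i=\Psi(x_i)$ and
\[
I_i=\sum_jw_{ij}\phi_j,\quad S_i=\sum_j|w_{ij}|\phi_j,\quad\omega_i=1+\frac{S_i}{1+|x_i|}.
\]
We have $|\dot q_i|\le\omega_i\le1+M^3$. Hebbian synapses contribute at most $h$ to $S_i$, so $I_i\le2h-S_i$. This gives the one-sided estimate
\[
\dot q_i\le2+2h-\omega_i .
\]
Integrating it and using \eqref{box}, we obtain
\begin{equation}\label{budget}
\begin{aligned}
\int_{-H}^0\omega_i\,dt&\le2(1+h)H+2\ln(1+M^4)\\
&\le4(1+h)H .
\end{aligned}
\end{equation}

\emph{The code.} Divide $[-H,0]$ into $\lceil2H(1+M^3)/\beta\rceil$ equal cells. The integral of $\omega_i$ over a cell is at most $\beta/2$. For each neuron, choose sample times from the grid as follows. Start at $-H$, and take the next sample at the first grid point where the integral of $\omega_i$ since the last sample reaches $\beta/2$. End with a sample at $0$. The integral over each gap is at most $\beta$. By \eqref{budget}, there are at most $2+8(1+h)H/\beta$ samples.

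The \emph{code} of the solution lists, for each neuron, its sample times and the integers $\lfloor q_i/\delta\rfloor$ at those times. Each entry has $M^{O(1)}$ possible values. The logarithm of the number of codes is therefore $O(n(1+h)T\ln^4M)$. It remains to show that two solutions $X,\tilde X$ with the same code satisfy $|X(0)-\tilde X(0)|\le M^{-5}$.

\emph{Halving the error.} Comparison with the preceding sample gives $|q-\tilde q|\le\delta+2\beta\le3\beta$ on $[-H,0]$. We claim that if $|q-\tilde q|\le D\le3\beta$ on $[t_0,0]\subset[-H,0]$, then
\begin{equation}\label{halve}
|q-\tilde q|\le D/2+6\delta\quad\text{on }[t_0+H_1,0].
\end{equation}
Put $\varepsilon=2GD<1$. By \eqref{loglip}, $|\phi_j-\tilde\phi_j|\le\varepsilon(\phi_j+\eta)$ on $[t_0,0]$. Let $\Pi=\phi_i(s)\phi_j(s)\phi_j(t)$ with $s,t\in[t_0,0]$. Expanding the product gives
\[
|\Pi-\tilde\Pi|\le7\varepsilon(\Pi+7\eta).
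\]
By \eqref{history},
\[
I_i(t)=\sum_jc_{ij}\int_{-\infty}^te^{-b_{ij}(t-s)}\,\Pi\,ds,
\]
and $S_i$ is the same expression with $|c_{ij}|$. Split the integral at $t_0$ and use $\sum_j|c_{ij}|/b_{ij}\le M^3$. For $t_0+H_1-1\le t\le0$, this yields
\begin{equation}\label{inputerror}
\begin{aligned}
|I_i-\tilde I_i|&\le7\varepsilon(S_i+1)+M^3e^{-(t-t_0)/T}\\
&\le7\varepsilon(S_i+1)+\delta .
\end{aligned}
\end{equation}

Now let $t\in[t_0+H_1,0]$, and let $t'\le t$ be the latest sample time of neuron $i$. Since $\omega_i\ge1$, we have $t-t'\le\beta<1$. Put $Z=1+|x_i(t')|$. On $[t',t]$, both $q_i$ and $\tilde q_i$ are within $2\beta$ of $q_i(t')$. As $1+|z|=e^{|\Psi(z)|}$, the quantity $1+|z|$ lies in $[Z/2,2Z]$ throughout this range. In particular, $|x_i(t')-\tilde x_i(t')|\le2Z\delta$, and $S_i+1\le2Z\omega_i$ on $[t',t]$. Variation of constants and \eqref{inputerror} give
\[
|x_i(t)-\tilde x_i(t)|\le2Z\delta+14\varepsilon Z\beta+\delta .
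\]
Multiplying by $2/Z$, we find
\[
|q_i(t)-\tilde q_i(t)|\le6\delta+56G\beta D=6\delta+D/2,
\]
which proves \eqref{halve}.

\emph{Conclusion.} Apply \eqref{halve} $J$ times, starting from $D=3\beta$. The successive bounds remain at most $3\beta$, and we obtain $|q-\tilde q|\le13\delta$ on $[-H_1,0]$. Hence $|x-\tilde x|\le13(1+M^4)\delta$ on this interval. By \eqref{history},
\begin{align*}
|X(0)-\tilde X(0)|&\le13M^2(1+M^4)\delta+M^2e^{-H_1/T}\\
&\le27M^6\delta<M^{-5}.
\end{align*}
This completes the proof.\hfill$\square$

\section{Proof of Lemma \ref{latchlemma}}\label{prooflatch}
The choice of $K_0$ gives $K_0\sigma(2)^3=2$ and
\[
K_0\sigma(2)^2|\sigma'(2)|=2(1-\sigma(2))>3/2 .
\]
Choose $\kappa\in(0,1)$ so that $K_0\sigma(z)^2|\sigma'(z)|\ge3/2$ at $z=2+2\kappa$. Set $\mu=\kappa/10$ and $\chi=\kappa|\sigma'(2+2\kappa)|$.

We have $\dot p_\pm>0$ if $p_\pm\le-1$, and $\dot p_\pm<0$ if $p_\pm\ge P$. Hence the square is forward invariant. On $[-1,2+2\kappa]$, both $\sigma$ and $|\sigma'|$ are smallest at the right endpoint. On $Q_+$ it follows that
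\[
\sigma_--\sigma_+\ge\sigma(p_-)-\sigma(p_-+\kappa)\ge\chi .
\]

Let $\Delta=p_+-p_-$, $f=f_+-f_-$ and $\underline p=\min\{p_+,p_-\}$. Let $\bar\sigma\in(0,1/4]$ be the mean of $|\sigma'|$ between $p_-$ and $p_+$. Subtracting the two equations \eqref{latch} gives
\begin{equation}\label{difference}
\dot\Delta=\alpha\Delta+f,\qquad\alpha=-1+(K_0\sigma_+\sigma_--\rho)\bar\sigma .
\end{equation}

Suppose $\rho\le\mu$. For almost every time at which $\underline p\ge2+\kappa$,
\begin{equation}\label{minimum}
\dot{\underline p}\le-\underline p+K_0\sigma(\underline p)^3+2\mu\le-0.8\kappa .
\end{equation}
Thus the condition $\underline p\le2+\kappa$ is preserved. If this condition holds and $0\le\Delta\le\kappa$, then both coordinates are at most $2+2\kappa$, so $\alpha\ge1/4$. For $0.8\kappa\le\Delta\le\kappa$ we obtain $\dot\Delta\ge0.2\kappa-2\mu=0$. This proves 1).

For 2), note that $\alpha\le-1$ while $\rho\ge K_0$. During this phase $\dot\Delta\ge\zeta$ whenever $\Delta\le0$, so $\Delta$ becomes nonnegative within time $(P+1)/\zeta$. Since $f>0$, equation \eqref{difference} keeps it nonnegative for the rest of the interval, whatever $\rho$ does. In the final phase, \eqref{minimum} gives $\underline p\le2+\kappa$ within time $P/(0.8\kappa)$. Afterwards $\dot\Delta\ge\zeta$ as long as $\Delta\le\kappa$. The choice $t_\zeta=(P+1)/\zeta+P/(0.8\kappa)$ therefore suffices. The statements for $Q_-$ follow by symmetry.\hfill$\square$

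\section{Proof of Lemma \ref{clocklemma}}\label{proofclock}
\emph{Gates.} Ring neurons have decay rate $1/\tau$ and one incoming synapse of strength $K/\tau$. Address and reset neurons have decay rate $1$ and two incoming synapses of strength $K$. Measured in its own time $a_it$, each neuron satisfies
\[
p'=-p+K\sigma(p)\sum_j\sigma_j^2+e,\qquad|e|\le1/n .
\]
For large $n$, the interval $[-1,L]$ is forward invariant. Call $p/L$ the \emph{level} of the neuron. The bounds $e^{-z}/2\le\sigma(z)\le e^{-z}$ for $z\ge0$ give the following facts.
\begin{itemize}
\item[(a)] We always have $p'\ge-p-1$.
\item[(b)] If all inputs have level at least $0.4$, then $p'\le3-p$ whenever the neuron's level is at least $0.2$.
\item[(c)] If some input has level at most $\lambda\in\{0.21,0.29\}$, then $p'\ge e^{0.01L}/8-L-1\ge L^2$ whenever the neuron's level is at most $0.99-2\lambda$.
\item[(d)] If all inputs have level at least $0.57$, then $p'\le-p+o(1)$.
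\end{itemize}
Under (c), the level becomes at least $0.57$ or $0.41$, respectively, within time $2/L$. It remains so while the hypothesis holds.

\emph{The ring.} Write $R=kW=2N+1$. The ring neurons are $z_r$, with $r$ taken modulo $R$, and the input of $z_r$ is $z_{r+N}$. In this part, time is measured in units of $\tau$. We say that the ring is in \emph{position} $\nu$ if the levels $s_r$ of $z_{\nu+r}$ satisfy
\begin{gather*}
s_0=0.4,\qquad s_{-1}\le0.29,\qquad s_N\ge0.41,\\
s_r\le0.21\quad(-N\le r\le-2),\\
s_r\ge0.57\quad(1\le r\le N-1).
\end{gather*}
Start the ring in position $0$, with equality throughout.

Suppose the ring is in position $\nu$ at time $0$, and let $t^*\le\infty$ be the first time at which $s_1=0.4$. By (a),
\[
t^*\ge\ln(0.57/0.4)-o(1)>0.35 .
\]
In relative indices, inhibition runs along the chain
\begin{multline*}
1\to1-N\to2\to2-N\to\cdots\to-2\\
\to N-1\to-1\to N\to0\to-N\to1 .
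\end{multline*}
On $[0,t^*]$ we have $s_1\ge0.4$. Applying (b) and (c) alternately along the chain, we find on this interval that
\begin{equation}\label{settled}
s_{-r}\le0.21,\qquad s_r\ge0.57\qquad(2\le r\le N-1),
\end{equation}
and that $s_{-1}\le0.29$ and $s_N\ge0.41$. Fact (b) also gives
\begin{align*}
s_{-1}(t)&\le\max\{0.29e^{-t},0.2\}+o(1),\\
s_0(t)&\le\max\{0.4e^{-t},0.2\}+o(1).
\end{align*}
Since $e^{-0.34}<0.712$, we have $s_{-1}\le0.21$ and $s_0\le0.29$ on $[0.34,t^*]$. By (c), $s_N\ge0.57$ and $s_{-N}\ge0.41$ on $[0.35,t^*]$. Fact (b) now applies to $s_1$, and gives
\[
t^*\le0.35+\ln2.5+o(1)<2 .
\]
Together, these bounds say that the ring is in position $\nu+1$ at time $t^*$. We define tick $\nu$ to be this interval. In the original time, its duration lies between $\tau/3$ and $2\tau$.

\emph{Address and reset neurons.} Let $\nu_1\le\nu_2\le\nu_1+N-4$, and consider a neuron with inputs $z_{\nu_2+2}$ and $z_{\nu_1+N-2}$. Tick numbers are read modulo $R$. By \eqref{settled}, both inputs have level at least $0.57$ during ticks $\nu_1-1,\dots,\nu_2$. By (d), after the first of these ticks we have $p\le Le^{-\tau/3}+o(1)\le1$. The neuron is therefore on during ticks $\nu_1,\dots,\nu_2$.

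The first input has level at most $0.21$ during ticks $\nu_2+4,\dots,\nu_2+N+1$. The second has this property during ticks $\nu_1+N,\dots,\nu_1+R-4$. By (c), the neuron has level at least $0.57$ during ticks $\nu_2+5,\dots,\nu_1+R-4$. It is then off, because $e^{-0.57L}\le n^{-2}$.

For address neuron $j$, take $\nu_1=(j-1)W+4$ and $\nu_2=jW-5$. For reset neuron $j$, take $\nu_1=\nu_2=(j-1)W+4$. These choices are admissible because $k\ge3$. Tick $0$ lies in the off range of all these neurons. Starting them at level $0.57$ thus makes the conclusions valid from time $0$.\hfill$\square$

\end{document}
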